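# The regret bound of the adaptive confidence bound algorithm: a counterexample and a short proof of a corrected bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Formal interpretation of a cyber-physical system requires optimising a robustness degree with few simulations. For this purpose, Chen, Sabato and Kong proposed the Gaussian process adaptive confidence bound (GP-ACB) algorithm, and their main theorem bounds its regret. This paper shows that the theorem is false as stated, so no proof of it at full strength, simpler or otherwise, exists. On a two-point search space, GP-ACB has linear regret with a positive probability that no confidence parameter can remove. A corrected theorem is then proved with a single one-sided Gaussian tail estimate. It gives the published inequality when the adaptive weight has a floor λ and the confidence parameter is divided by λ. It also bounds the regret of the unmodified algorithm, with one additional term. Finally, the factor 1/λ is shown to be the smallest constant that works.

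**KEYWORDS** Cyber-physical systems; active learning; Gaussian processes; regret bounds

## 1. Introduction

A designer who asks whether a cyber-physical system (CPS) meets a temporal logic requirement must search for the initial state with the smallest robustness degree. Each evaluation costs a simulation, so a guarantee on the speed of this search is valuable. Chen, Sabato and Kong [1] conduct the search with GP-ACB, which reduces exploration wherever the predicted reward is low. Their main result [1, Theorem 2], which appears in an earlier form as [2, Theorem 1], is a high-probability regret bound.

Our aim was a simpler proof of that theorem at full strength. **This aim cannot be met, because the theorem is false.** GP-ACB gives no exploration bonus to the point with the lowest posterior mean, and that point may be the optimum. We therefore disprove the statement and prove a corrected one.

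*Related work.* The closest positive result is the finite-domain bound of Srinivas et al. [3, Theorem 1] for the Gaussian process upper confidence bound (GP-UCB) algorithm. Its proof, which [1] follows, is the simplest known to us. It constructs a two-sided confidence band, deduces a bound on each instantaneous regret, and sums these bounds. We retain its union bound and its summation. We replace the band by an estimate on a difference of rewards, a device familiar from best-arm identification [4]. The factor of two gained from a one-sided tail also appears in [5].

Failure through insufficient exploration is well known. Banihashem et al. [6] study it for greedy and myopic rules. Takeno et al. [5] show that GP-UCB with a constant confidence parameter can have linear expected regret. Our counterexamples use the standard mechanism of this literature: an inferior point looks good initially, and its running average never falls enough to prompt a switch. Zheng [7] studies the related question of how large an exploration coefficient must be on continuous domains. We are not aware of an earlier refutation of the GP-ACB bound.

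*Contributions.* *First*, we refute [1, Theorem 2] with two points and a correctly specified prior. *Second*, we give a short, self-contained proof of a bound covering GP-ACB, a repaired GP-ACB and GP-UCB. Relative to [3], the simplification is modest: one estimate does the work of two lemmas. *Third*, we show that both parts of the repair are needed.

Section 2 fixes notation, and Section 3 states the published claim. Section 4 refutes it, Section 5 corrects it, and Section 6 gives two examples. Section 7 concludes. The main proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Gaussian tails

Let $Z\sim\mathcal N(0,1)$ and $Q(c)=\mathbb P(Z>c)$. Since $(z+c)^2\ge z^2+c^2$ for $z,c\ge0$,

$$Q(c)\le \tfrac12e^{-c^2/2}\qquad(c\ge0).\tag{1}$$

### 2.2. Gaussian processes

Let $g$ be a zero-mean Gaussian process (GP) with kernel $k$. We observe $y_t=g(d_t)+\varepsilon_t$, where the $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $g$. Each $d_t$ is a function of the history $H_{t-1}=(d_s,y_s)_{s<t}$. By Bayes' rule, $g$ is Gaussian given $H_t$, with mean

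$$\mu_t(d)=\mathbf k_t(d)^{\mathsf T}(K_t+\sigma^2I)^{-1}\mathbf y_t,\tag{2}$$

where $\mathbf k_t(d)=(k(d_s,d))_{s\le t}$, $K_t=(k(d_s,d_{s'}))_{s,s'\le t}$ and $\mathbf y_t=(y_s)_{s\le t}$. As in the proofs of [1], $\Sigma_t(d)$ denotes the posterior standard deviation of $g(d)$.

## 3. System definition and problem statement

### 3.1. System definition

**Assumption 1.** The search space $D$ has $n<\infty$ points. The reward $g$ and the observations follow Section 2.2, with $\sigma>0$ and $k(d,d)\le1$.

This is the setting of [1, Appendix 8.2]. Let $d^*$ maximise $g$. The regret and the information gain are

$$R_T=\sum_{t=1}^T\big(g(d^*)-g(d_t)\big),\qquad \gamma_T=\frac12\sum_{t=1}^T\log\big(1+\sigma^{-2}\Sigma_{t-1}^2(d_t)\big).$$

This $\gamma_T$ is the one defined in [1]. Its maximum over all sequences $d_1,\dots,d_T$ is denoted by $\bar\gamma_T$. Theorems 1 and 2 below hold with either quantity. Throughout, $C_1=8/\log(1+\sigma^{-2})$.

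### 3.2. Problem statement

Given numbers $\beta_t\ge0$ and weights $w_t:D\to[0,1]$ determined by $H_{t-1}$, consider the rule

$$d_t=\operatorname*{argmax}_{d\in D}\Big(\mu_{t-1}(d)+\sqrt{w_t(d)\beta_t}\;\Sigma_{t-1}(d)\Big),\tag{3}$$

with ties broken in a fixed order. Put $p=\min_{t\le T}w_t(d_t)$ and $q=\max_{t\le T}w_t(d_t)$. GP-UCB uses $w_t\equiv1$. GP-ACB uses $w_t=\eta_t$, where

$$\eta_t(d)=\frac{\mu_{t-1}(d)-\min\mu_{t-1}}{\max\mu_{t-1}-\min\mu_{t-1}}.\tag{4}$$

**Claim** ([1, Theorem 2]). *For $\delta\in(0,1)$, $|D|\le1$ and $\beta_t=2\log(|D|\pi^2t^2/(6\delta))$, GP-ACB satisfies*

$$\mathbb P\Big(R_T\le\sqrt{qC_1T\beta_T\gamma_T}\ \text{ for all }T\ge1\Big)\ge1-\delta^p.\tag{5}$$

**Remark 1.** Three points in the Claim require interpretation.

- The symbol $|D|$ is the infinity norm of the search space in [1], and its cardinality in [2, 3], where $|D|\le1$ is not imposed. Our counterexample covers both readings.
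- Equation (4) reads $0/0$ when $\mu_{t-1}$ is constant, as it is at $t=1$. We then set $\eta_t\equiv\eta_0$, for any fixed $\eta_0\in(0,1]$. The choice $\eta_0=0$ would force $p=0$, which makes (5) vacuous and contradicts $p>0$ in [1, Remark 8].
- In general $p$ is random and depends on $T$. In our counterexample it is almost surely constant, so (5) is unambiguous.

## 4. Gaussian process adaptive confidence bound algorithm: a counterexample

On two points with different posterior means, the weights (4) are 0 and 1. The point with the higher mean receives the only bonus, so GP-ACB is exactly the greedy rule.

**Theorem 1.** *Let $D=\{0,1\}$, $k(0,0)=k(1,1)=1$ and $k(0,1)=\rho\in[0,1)$. For every $\sigma>0$ and every sequence $\beta_t\ge0$, GP-ACB has the following properties.*

*(i) Almost surely, $p=\eta_0$ for all $T$, and $q=1$ for all $T\ge2$.*

*(ii) With probability at least $c(\sigma)=0.46\,Q(2\sigma)^2$, we have $R_T=T\,|g(0)-g(1)|>0$ for all $T\ge1$.*

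*(iii) $\gamma_T\le\bar\gamma_T\le\log(1+T/\sigma^2)$.*

*Consequently, the Claim is false whenever $\delta^{\eta_0}<c(\sigma)$.*

**Remark 2.** The proof is in Appendix 8.1. The theorem includes the kernel of [1, Equation (6)] with unit amplitude and any positive weight. Nor does the failure depend on the treatment of $0/0$. If the run starts from one initial observation, as [1, Algorithm 2] permits, the same proof applies with $p=q=1$.

**Remark 3.** The error lies in [1, Lemma 1], which turns a tail estimate for one point and one step into a statement about all points and steps. At a minimiser of a non-constant $\mu_{t-1}$, the interval in that lemma has width zero. The argument then needs the interval at $d^*$, but computes the failure probability from the weight at $d_t$. On the event constructed for Theorem 1(ii), these weights are 0 and 1, respectively, at every step after the first.

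## 5. Solutions

### 5.1. A bound for arbitrary weights

**Theorem 2.** *Under Assumption 1, let $\delta\in(0,1)$, $\lambda\in(0,1]$ and*

$$\beta_t=\frac2\lambda\log\frac{n\pi^2t^2}{6\delta}.\tag{6}$$

*For any rule of the form (3), with probability at least $1-\delta/2$, the following holds for all $T\ge1$:*

$$R_T\le\frac{\sqrt\lambda+\sqrt q}{2}\sqrt{C_1T\beta_T\gamma_T}+\sum_{t=1}^T\Big(\sqrt\lambda-\sqrt{w_t(d^*)}\Big)\sqrt{\beta_t}\;\Sigma_{t-1}(d^*).\tag{7}$$

**Remark 4.** The proof is in Appendix 8.2. Taking $\lambda=1$ and $w_t=\eta_t$ gives a valid bound for unmodified GP-ACB, with $|D|$ read as $n$. The last sum measures the exploration withheld from the optimum. By Theorem 1, it cannot be dropped.

### 5.2. The corrected theorem

**Corollary 1.** *Run (3) with $w_t=\max(\eta_t,\lambda)$ and with $\beta_t$ given by (6). Then*

$$\mathbb P\Big(R_T\le\sqrt{qC_1T\beta_T\gamma_T}\ \text{ for all }T\ge1\Big)\ge1-\delta/2.$$

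*This exceeds $1-\delta^p$ for every $p\in[0,1]$, so (5) holds.*

*Proof.* Since $w_t\ge\lambda$, the last sum in (7) is non-positive and $\sqrt\lambda\le\sqrt q$. ∎

For $\lambda=1$, this is the GP-UCB bound of [3]. For $\lambda<1$, the repair makes two changes: a floor and a larger $\beta_t$. Theorem 1 shows that enlarging $\beta_t$ alone does not prevent linear regret. The next result shows that the floor alone does not restore (5).

**Proposition 1.** *Let $\lambda\in(0,1]$ and $0<A<1/\lambda$. Run (3) with $w_t=\max(\eta_t,\lambda)$ and $\beta_t=2A\log(n\pi^2t^2/(6\delta))$. There are $\sigma,c>0$ such that, for every $\delta\in(0,1)$, some instance of Assumption 1 and some $T$ satisfy*

$$\mathbb P\Big(R_T>\sqrt{C_1T\beta_T\gamma_T}\Big)\ge c.$$

*Since $q\le1$ and $p\ge\lambda$, inequality (5) fails whenever $\delta^\lambda<c$.*

**Remark 5.** The proof is in Appendix 8.3. It concerns $\gamma_T$ as defined in [1], and we make no such assertion for $\bar\gamma_T$. Note also that $q\beta_T$ in Corollary 1 is at least the confidence parameter of GP-UCB. The corrected bound therefore does not support the theoretical advantage over GP-UCB asserted in [1, Remark 8].

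## 6. Case studies

### 6.1. Failure at a finite horizon

In Theorem 1, take $\rho=1/2$, $\sigma=0.01$, $\eta_0=1$, $\delta=0.05$ and $T=10^4$. Under either reading of $|D|$, we have $C_1<0.87$, $\beta_T<45.3$ and $\bar\gamma_T<18.43$. The Claim thus implies $\mathbb P(R_T>2700)\le0.05$.

Let $a=d_1$, let $b$ be the other point, and put $\Delta=g(b)-g(a)\sim\mathcal N(0,1)$. By (10) below, $\mathbb P(g(b)>g(a)>0.02)\ge0.121$. On this event $g(a)+g(b)>0$, and this sum is independent of $\Delta$. Requiring $\Delta>0.27$ therefore removes probability at most $\frac12\mathbb P(0<\Delta\le0.27)\le0.054$. Intersecting with the independent noise event (8), on which the algorithm then samples only $a$, gives

$$\mathbb P(R_T>2700)\ge0.92\,(0.121-0.054)>0.06.$$

### 6.2. The reduction to two sub-problems

The other theorem of that paper, [1, Theorem 1], also needs a further hypothesis. It assumes that two GP surrogates, fitted by maximum likelihood, are with high probability within $\iota$ of the robustness degree $r$ at the selected points. It concludes that $0<\min_x r(x,\varphi_{\theta^*})<\iota$ with probability greater than $1-\delta$.

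Consider a system whose output is $y\equiv u:=\iota/2$ for all $x\in[0,1]$. Take the template $\varphi_\theta=G_{[0,\theta]}(y<0)$, meaning that $y<0$ throughout $[0,\theta]$, with $\theta\in[1,2]$. Then $r\equiv-u$. With one sample, the likelihood is maximised by kernel variance $u^2$ and zero noise. Both surrogates then take values in $[-u,0]$, so they are within $\iota$ of $r$ everywhere. The hypotheses hold with certainty, but the robustness degree is never positive. The proof in [1] uses that the surrogate vanishes at the selected point, which the hypotheses do not guarantee.

## 7. Conclusions and future work

The published GP-ACB regret bound fails on two points. A floor on the weight, together with a matching increase of $\beta_t$, restores the inequality and admits a short proof. These results do not contradict the experiments in [1], which concern particular objectives and short horizons. It would be useful to identify priors for which the last sum in (7) is small without any floor.

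## 8. Appendix

### 8.1. Proof of Theorem 1

*Proof.* (i) Fix a sequence $d_1,\dots,d_t$ in advance, with $t\ge1$. The entries of $\mathbf k_t(0)-\mathbf k_t(1)$ are $\pm(1-\rho)\ne0$. By (2), $\mu_t(0)-\mu_t(1)$ is a non-zero linear form in $\mathbf y_t$. Since $\mathbf y_t$ has a density, this form is almost surely non-zero. There are countably many finite sequences, so in the adaptive run the two means almost surely differ at every $t\ge1$. Rule (3) then selects the point with the higher mean, whose weight is 1. The weight at the first step is $\eta_0$, which proves (i).

(ii) Let $a=d_1$, which is deterministic, and let $b$ be the other point. Define

$$N=\{\varepsilon_1+\dots+\varepsilon_t>-2\sigma t\ \text{ for all }t\ge1\}.\tag{8}$$

By (1),

$$\mathbb P(N)\ge1-\sum_{t\ge1}Q(2\sqrt t)\ge1-\frac1{2(e^2-1)}>0.92.$$

Suppose that $N$ occurs and that $g(b)>g(a)>2\sigma$. If $d_1=\dots=d_t=a$, then (2) gives

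$$\mu_t(a)=\frac{t\,g(a)+\varepsilon_1+\dots+\varepsilon_t}{t+\sigma^2}>0,\qquad\mu_t(b)=\rho\,\mu_t(a)<\mu_t(a).\tag{9}$$

Hence $\eta_{t+1}(b)=0$ and $d_{t+1}=a$. By induction $b$ is never sampled, so $R_T=T(g(b)-g(a))$ for all $T$.

To bound the probability, write $g(d)=\sqrt\rho\,W+\sqrt{1-\rho}\,W_d$, with $W,W_0,W_1$ independent standard normals. Symmetry, conditional independence and Jensen's inequality give

$$\mathbb P\big(g(b)>g(a)>2\sigma\big)=\tfrac12\,\mathbb E\Big[\mathbb P\big(g(a)>2\sigma\mid W\big)^2\Big]\ge\tfrac12Q(2\sigma)^2.\tag{10}$$

Since $N$ is independent of $g$, (ii) follows.

(iii) A point already sampled $j$ times has posterior variance at most $\sigma^2/(\sigma^2+j)$, because observations elsewhere cannot increase that variance. For any sampling sequence, each of the two points therefore contributes at most

$$\frac12\sum_{j=0}^{T-1}\log\frac{\sigma^2+j+1}{\sigma^2+j}=\frac12\log(1+T/\sigma^2)$$

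to $\gamma_T$. This proves (iii).

Finally, with the $\beta_t$ of the Claim, (iii) gives $\sqrt{qC_1T\beta_T\bar\gamma_T}=O(\sqrt T\log T)$. The linear regret in (ii) eventually exceeds this. The left side of (5) is thus at most $1-c(\sigma)$, while by (i) its right side is $1-\delta^{\eta_0}$. ∎

### 8.2. Proof of Theorem 2

*Proof.* Fix $t\ge1$ and $d\in D$, and condition on $H_{t-1}$. This fixes $d_t$ and $w_t$. The difference $g(d)-g(d_t)$ is then Gaussian, with standard deviation at most $\Sigma_{t-1}(d)+\Sigma_{t-1}(d_t)$. By (3), its mean is at most

$$\sqrt{w_t(d_t)\beta_t}\;\Sigma_{t-1}(d_t)-\sqrt{w_t(d)\beta_t}\;\Sigma_{t-1}(d).$$

By (1) and (6), it exceeds its mean by more than $\sqrt{\lambda\beta_t}$ standard deviations with probability at most $3\delta/(n\pi^2t^2)$. These probabilities sum to $\delta/2$ over all $d$ and $t$. So, with probability at least $1-\delta/2$, for all $d$ and $t$,

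$$g(d)-g(d_t)\le\Big(\sqrt\lambda+\sqrt{w_t(d_t)}\Big)\sqrt{\beta_t}\,\Sigma_{t-1}(d_t)+\Big(\sqrt\lambda-\sqrt{w_t(d)}\Big)\sqrt{\beta_t}\,\Sigma_{t-1}(d).\tag{11}$$

Concavity gives $x\log(1+\sigma^{-2})\le\log(1+\sigma^{-2}x)$ for $x\in[0,1]$. Applying this to $x=\Sigma_{t-1}^2(d_t)$ after the Cauchy–Schwarz inequality yields

$$\sum_{t=1}^T\Sigma_{t-1}(d_t)\le\Big(T\sum_{t=1}^T\Sigma_{t-1}^2(d_t)\Big)^{1/2}\le\tfrac12\sqrt{C_1T\gamma_T}.\tag{12}$$

Set $d=d^*$ in (11) and sum over $t\le T$. In the first term use $w_t(d_t)\le q$, $\beta_t\le\beta_T$ and (12). The result is (7). ∎

### 8.3. Proof of Proposition 1

*Proof.* Put $\kappa=\sqrt{A\lambda}<1$, $h=(1-\kappa)/6$ and $\sigma=h/2$. Let $D\subset[0,1]$ consist of a point $a$ and a set $B$ of $n-1$ other points. Let the rewards be independent, with variance 1 at $a$ and variance $s^2=1/(2\log n)<1$ on $B$.

Fix $\delta$ and take $T=\lceil\log^2n\rceil$. As $n\to\infty$, we have $s\sqrt{\lambda\beta_T}\to\kappa$. Hence, for large $n$,

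$$s\sqrt{\lambda\beta_t}\le\kappa+h\qquad(t\le T).\tag{13}$$

Let $E$ be the intersection of the three independent events

$$N,\qquad\{\kappa+3h\le g(a)\le\kappa+4h\},\qquad\Big\{\max_{b\in B}g(b)\ge\kappa+5h\Big\},$$

where $N$ is given by (8). Since $\kappa+5h=1-h$, the third event fails with probability $(1-Q(v))^{n-1}$, where $v=(1-h)\sqrt{2\log n}$. This tends to zero, because

$$Q(v)\ge(2\pi)^{-1/2}e^{-(v+1)^2/2}=n^{-(1-h)^2-o(1)}.$$

For large $n$ we therefore have $\mathbb P(E)\ge c:=0.9\,\mathbb P(\kappa+3h\le Z\le\kappa+4h)$. The constant $c$ is positive and independent of $\delta$.

At the first step all means are zero and all weights are equal and positive, so $d_1=a$. Suppose that $E$ occurs and that $d_1=\dots=d_t=a$ for some $t<T$. The formula for $\mu_t(a)$ in (9) gives

$$\mu_t(a)>\frac{t(\kappa+2h)}{t+\sigma^2}\ge\kappa+2h-\sigma^2\ge\kappa+h.$$

Every $b\in B$ still has mean 0 and standard deviation $s$, so its weight is $\lambda$. By (13), its score in (3) is at most $\kappa+h$. Thus $d_{t+1}=a$.

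By induction, on $E$ we have $R_T\ge hT$ and $\gamma_T=\frac12\log(1+T/\sigma^2)$. It follows that $C_1\beta_T\gamma_T/T=O(\log\log n/\log n)$, which is less than $h^2$ for large $n$. For such $n$, $R_T>\sqrt{C_1T\beta_T\gamma_T}$ on $E$. ∎
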